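# On the Universality of Model Reprogramming: A Steering and Gating Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Model reprogramming reuses a frozen classifier by adding a learned prompt to its input. We study two questions for fully connected ReLU sources: ① which tasks can a prompt make the source solve, and ② how many samples does learning the prompt require?

For ①, we prove that a single randomly initialized source can, through its input alone, emulate *every* smaller ReLU network of less than half its depth. The required prompt dimension is linear in the number of emulated weights, up to logarithms and a polynomial in the depth. This is optimal up to such factors. At fixed depth, the same holds for binary tasks with *arbitrary pretrained weights* after a small Gaussian perturbation, provided the source is not constant on a prescribed plane. Reprogramming an untrained source therefore attains minimax nonparametric classification rates up to logarithms.

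For ②, we show that these sources, of width $q$ and depth $L$, have sample complexity $\Theta(pL\log q/\varepsilon^2)$ for prompts of dimension $p\le q^{1-\Omega(1)}$. The depth factor in the known upper bound is thus necessary for typical sources.

## 1 Introduction

*Model reprogramming* (MR) [1] solves a new task with a frozen source model. It places the target input inside a learned prompt and maps the predicted source label to a target label. The method works even across unrelated domains, although it changes no weight and has direct access only to the first layer.

**Gap.** Ye, Chen and Liu [2] bound the estimation error of hard-label MR and decompose its approximation error. They do not show that the approximation error is small for any standard family of sources, and their lower bound uses a specially built source. Englert and Lazić [3] ask whether random networks can be reprogrammed and how training affects this. They give a positive answer for one random hidden layer on Bernoulli and Gaussian tasks, and show that training can cause failure.

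Broader expressivity results use other settings. Some design the source weights by hand [4, 5]. Others tune parameters inside the network [6, 7]. Hsu and Lai [8] prompt a random attention layer to reproduce a kernel estimator. None of these compares prompting an ordinary deep source with training a deep network. We ask:

① Can a prompt match a trained deep network with about as many parameters?

② Does the depth of a typical frozen source increase the number of target samples needed?

**Answer to ①.** Yes. With high probability, one random source emulates all networks of a given smaller architecture (Theorem 1). The conclusion extends to arbitrary weights with Gaussian noise added (Theorem 2), in the spirit of smoothed analysis [9]. The approximation error of MR is then controlled by that of the emulated architecture (Corollary 2), and the prompt dimension is nearly optimal (Proposition 1).

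**Answer to ②.** Yes, linearly. For prompts of dimension $p\le q^{1-\Omega(1)}$, the same sources attain the upper bound of [2] up to a constant factor (Theorem 3).

**Contribution.** To our knowledge, these are the first results showing that an input prompt can program arbitrary deep computations into a network that was not built for the purpose. The proof has two parts. *Steering* shows that a prompt independently controls the biases of many neurons in every layer. *Gating* uses those biases to switch neurons on and off so that their frozen weights sum to any desired small weight matrix.

## 2 Additive Reprogramming of ReLU Sources

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $[\cdot]_+$ for the ReLU. For an ordered set $I$ of coordinates, $\iota_I$ embeds $\mathbb R^{|I|}$ into those coordinates, and $P_I=\iota_I\iota_I^\top$.

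### 2.1 Sources and wrappers

The source has input dimension $q\ge3$, $L$ hidden layers of width $q$, and $K_{\rm S}\le q$ labels:
$$
s_{\rm S}(u)=A_{L+1}[A_L\cdots[A_1u]_+\cdots]_+,\qquad f_{\rm S}(u)=\arg\max_j s_{{\rm S},j}(u).
$$
Ties go to the smallest label. We take
$$
A_\ell=B_\ell+G_\ell,\qquad \|B_\ell\|\le\beta,
$$
where the $B_\ell$ are deterministic and the entries of the $G_\ell$ are independent $N(0,2/q)$. The case $B_\ell=0$ is He initialization [10].

Given a *window* $I$ of $k$ input coordinates and a fixed output mapping $h$, the reprogrammed class is
$$
\mathcal F_{\rm MR}=\{x\mapsto h(f_{\rm S}(\iota_Ix+\theta)):\theta\in\mathbb R^q\}.
$$
Its approximation error $a_{\rm MR}$ is its least target risk minus the target Bayes risk $R_{\rm T}^*$.

We use one result of [2], their Corollary 4. Additive prompts with $p$ parameters produce at most $(1+2nq^2)^{p(L+1)}$ label patterns on $n$ inputs. For binary $h$ and $p\le q$, this gives
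$$
\mathrm{VCdim}=O(pL\log(qL)).\tag{1}
$$

### 2.2 Emulating a target architecture

Let $\mathcal N$ be the class of ReLU networks with $k$ inputs, $m\ge1$ hidden layers of width $w$, and $K$ outputs, where $2\le K\le\min\{w,K_{\rm S}\}$. All weights and biases lie in $[-M,M]$, with $M\ge1$. Put $W=w(k+w)$, which bounds the number of weights in any layer. Fix $\epsilon\in(0,1/3]$ and $\delta\in(0,1)$.

**Definition 1 (Emulation).** The source *emulates $\mathcal N$ on $I$ with labels $\mathcal K$*, where $|\mathcal K|=K$, if every $\phi\in\mathcal N$ admits $\theta\in\mathbb R^q$, $c\in\mathbb R$ and $\lambda>0$ with the following property. For all $x\in[-1,1]^k$, the labels in $\mathcal K$ outscore all others at $\iota_Ix+\theta$, and
$$
\bigl|\iota_{\mathcal K}^\top s_{\rm S}(\iota_Ix+\theta)-c\mathbf 1-\lambda\phi(x)\bigr|\le\lambda\epsilon .
$$

Hard labels ignore $c$ and $\lambda$. The source therefore predicts as $\phi$ does wherever $\phi$ has margin above $2\epsilon$.

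**Condition 1 (Source size).** For a parameter $\kappa$ specified below and a sufficiently large absolute constant $C$,
$$
L\ge2m+1,\qquad q\ge\Gamma^{C}\,W\log(M/\epsilon),\qquad\text{where }\Gamma=\kappa K\delta^{-1}\log q .
$$

## 3 Universality of Random Sources

**Theorem 1 (Random sources).** *Let all $B_\ell=0$, and fix any window $I$ of size $k$ and any set $\mathcal K$ of $K$ labels. Assume Condition 1 with $\kappa=L$. With probability at least $1-\delta$, the source emulates $\mathcal N$ on $I$ with labels $\mathcal K$.*

The source is drawn once and serves all of $\mathcal N$. Accuracy costs only a logarithm, and the depth may be a small power of the width. The proof is in Appendices A–D.

## 4 Universality of Perturbed Pretrained Sources

A pretrained source may always predict the same label, so some hypothesis is needed.

**Definition 2 (Active junction).** An input is a *$\rho$-active junction* if $K$ labels attain the maximal score there and every hidden layer has at least $\rho q$ positive pre-activations.

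**Theorem 2 (Pretrained sources).** *Fix arbitrary matrices $B_\ell$ with $\|B_\ell\|\le\beta$, a number $\rho\in(0,1)$, and a subspace $\mathcal V\subseteq\mathbb R^q$ of dimension at most $W$. Draw the window $I$ uniformly at random. Assume Condition 1 with $\kappa=((\beta+4)/\rho)^L$. With probability at least $1-\delta$, the following holds: if $\mathcal V$ contains a $\rho$-active junction, then the source emulates $\mathcal N$ on $I$ with some $K$ labels.*

For binary tasks, the hypothesis can be reduced to non-constancy.

**Corollary 1 (Non-constant sources).** *In Theorem 2, take $K=2$, $\dim\mathcal V=2$ and $\rho=e^{-7-\beta^2}$. With probability at least $1-2\delta$, either $f_{\rm S}$ is constant on $\mathcal V\setminus\{0\}$ or it emulates $\mathcal N$ on $I$ with some two labels.*

To interpret these results, rescale the layers of any pretrained source to spectral norm one and add the noise $\sigma G_\ell$. Up to a scaling that preserves labels, this is our model with $\beta=1/\sigma$.

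With high probability, the noise changes the scores at every $u$ by at most $((1+4\sigma)^{L+1}-1)|u|$. Predictions with margin above twice this amount survive. Two such inputs from different classes lie in a plane on which the source stays non-constant.

At fixed depth, the overhead in Theorem 2 is polynomial in $1/(\sigma\rho)$. For fixed $\sigma>0$, $L$ and $\delta$, Corollary 1 needs only $q=\widetilde O(W\log(M/\epsilon))$.

## 5 Approximation Error: Bound and Optimality

For a target distribution on $[-1,1]^k\times[K]$, define the margin risk
$$
R_{\rm T}^{2\epsilon}(\phi)=\mathbb P\bigl(\phi_Y(X)\le\max_{y\ne Y}\phi_y(X)+2\epsilon\bigr).
$$
Let $h$ send the $j$-th label of $\mathcal K$ to $j$. Definition 1 immediately gives the following bound.

**Corollary 2 (Approximation error).** *If the source emulates $\mathcal N$, then for every such target distribution,*
$$
a_{\rm MR}\le\inf_{\phi\in\mathcal N}R_{\rm T}^{2\epsilon}(\phi)-R_{\rm T}^* .
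$$

No relation between the source and target tasks is assumed. Since the prompt dimension is nearly linear in $W$, statistical rates carry over as well.

**Corollary 3 (Minimax rates).** *Fix $k$, $\alpha>0$ and $\delta$. For every sample size $n\ge2$, there is a width $q$ for which a random source of constant depth has the following property with probability at least $1-\delta$. For every binary target on $[0,1]^k$ whose posterior lies in the $\alpha$-Hölder unit ball, empirical risk minimization over prompts has expected excess risk $\widetilde O(n^{-\alpha/(2\alpha+k)})$.*

This is the minimax rate up to logarithms [11]. The prompt dimension is also nearly optimal.

**Proposition 1 (Necessary prompt dimension).** *Let $k=w$, $K=2$ and $\epsilon\le1/8$. Any source of width $q$ and depth $L$ that emulates $\mathcal N$, whatever its weights, satisfies $qL\log(qL)=\Omega(W)$.*

## 6 Matching Lower Bound for Typical Sources

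We now let target inputs fill $\mathbb R^q$ and confine the prompt to a window $I$ of size $p$:
$$
\mathcal F_{\rm MR}^{I}=\{x\mapsto h(f_{\rm S}(x+\iota_I\theta)):\theta\in\mathbb R^p\}.
$$

**Theorem 3 (Tight sample complexity).** *There are absolute constants $c,C'>0$ such that the following holds. Let $\gamma\in(0,1)$, $p\le q^{1-\gamma}$, $L\ge3$, $K=2$ and $\Gamma\le q^{c\gamma}$ with $\kappa=L$. For a random source, with probability at least $1-\delta$ there is a binary $h$ with*
$$
c\gamma\,pL\log q\le\mathrm{VCdim}(\mathcal F_{\rm MR}^{I})\le C'\,pL\log q .
$$
*The same holds in the setting of Theorem 2, with its value of $\kappa$ and $\dim\mathcal V=2$, whenever $\mathcal V$ contains a $\rho$-active junction.*

For fixed $\gamma$ and constant confidence, the distribution-free agnostic sample complexity is therefore $\Theta(pL\log q/\varepsilon^2)$ [12].

The proof also shows that a random source changes its label $q^{\Omega(L)}$ times along some line. In contrast, Hanin and Rolnick [13] show that the expected number of linear regions along a *fixed* line grows linearly in the number of neurons.

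## 7 On the Implications for Reprogramming Practice

**Role of pretraining.** Reprogramming performed poorly on untrained sources in the experiments of [1, 2], and well in those of [3]. Theorem 1 shows that large untrained ReLU sources lack no expressive power in this setting. Any benefit of pretraining must come from elsewhere, such as easier optimization, larger margins or smaller prompts.

**Preventing reprogramming.** Training can make a network resist reprogramming [3]. For sources of the depth and size considered here, Corollary 1 shows that no choice of weights prevents emulation in a way that survives small noise, as long as the source still separates two fixed inputs.

**Limitations and outlook.** The results prove that prompts exist and give no efficient method to find them. The prompts are much larger than the data, and the score scale is $\lambda=(Mq^2)^{-(m+1)}$, so precise arithmetic is needed. The constant $C$ is large and unoptimized. We treat bias-free, fully connected sources of equal widths. Weight sharing and attention remain open.

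**Summary.** A prompt can turn a typical deep ReLU source into any smaller deep network. This gives MR near-optimal approximation power and makes its sample complexity grow with the frozen depth.

## References

[1] G. Elsayed, I. Goodfellow, J. Sohl-Dickstein. Adversarial reprogramming of neural networks. ICLR, 2019.

[2] Z. Ye, P.-Y. Chen, F. Liu. On the learnability of model reprogramming: A reachability and relabeling perspective. arXiv:2611.33889, 2026.

[3] M. Englert, R. Lazić. Adversarial reprogramming revisited. NeurIPS, 2022.

[4] A. Petrov, P. Torr, A. Bibi. Prompting a pretrained transformer can be a universal approximator. ICML, 2024.

[5] R. Nakada et al. A theoretical framework for prompt engineering: Approximating smooth functions with transformer prompts. arXiv, 2025.

[6] E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957, 2024.

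[7] A. Giannou, S. Rajput, D. Papailiopoulos. The expressive power of tuning only the normalization layers. COLT, 2023.

[8] A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

[9] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.

[10] K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.

[11] Y. Yang. Minimax nonparametric classification, Part I. IEEE Trans. Inf. Theory, 1999.

[12] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.

[13] B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. ICML, 2019.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[15] A. Pensia et al. Optimal lottery tickets via SubsetSum. NeurIPS, 2020.

[16] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Struct. Algorithms, 1998.

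[17] L. Becchetti et al. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

[18] S. Borst, D. Dadush, D. Mikulincer. Integrality gaps for random integer programs via discrepancy. SODA, 2023.

[19] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. Proc. AMS, 2001.

[20] E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.

[21] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math., 2006.

[22] J. Fan, Y. Gu. Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. JASA, 2024.

[23] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[24] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

## Appendix A: Notation and Conventions

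We prove Theorems 1 and 2 together, calling them the *random* and *perturbed* cases. In the random case, put $\beta=0$ and $\rho=1/2$, and draw $I$ uniformly. This loses nothing, because the law of $A_1$ is invariant under column permutations.

Put $a=\beta+4$ and $\Lambda=\Gamma^{C_0}$, where $C_0$ is a large absolute constant. Then $\Lambda$ exceeds each of the finitely many fixed polynomials in $L,K,\log q,1/\delta,a,1/\rho$ that occur below. In the perturbed case, these polynomials may also involve $(a/\rho)^L$. Taking $C=600C_0$ gives
$$
q\ge\Lambda^{600}W\log(M/\epsilon).
$$
Set
$$
\tau=\Lambda^{-14},\qquad n_2=\lfloor q\Lambda^{-6}\rfloor,\qquad n_1=\lfloor q\Lambda^{-50}\rfloor,\qquad n_0=\lfloor q\Lambda^{-170}\rfloor .
$$

We use standard Gaussian, Chernoff, Bernstein and net estimates [14]. In particular, $\|A_\ell\|\le a$ except with probability $e^{-q/4}$.

**The pruned pass.** A *frame* is a vector $u$ with $|u|=\sqrt q$. Put $h_0=u$ and $D_0=\mathrm{Id}$. For $\ell=1,\dots,L$:

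- Let $Z_\ell$ consist of the $n_1$ indices with smallest $|(B_\ell h_{\ell-1})_i|$, breaking ties by index. These neurons are *reserved*.
- Put $z_\ell=A_\ell h_{\ell-1}$ and $N_\ell=\{i:|z_{\ell,i}|\le\tau\}$.
- Let $D_\ell$ project onto the coordinates $\{i\notin Z_\ell:z_{\ell,i}>0\}$, and put $h_\ell=D_\ell z_\ell$.

Finally, put $z_{L+1}=A_{L+1}h_L$. The set $Z_\ell$ depends only on earlier layers. Given those layers, the entries of $z_\ell$ are independent Gaussians with standard deviation $\nu_\ell=\sqrt{2/q}\,|h_{\ell-1}|$.

Call layer $\ell$ *live* if $\operatorname{rank}D_\ell\ge\rho q/2$. Define
$$
J_\ell=A_\ell D_{\ell-1}A_{\ell-1}\cdots D_1A_1,
$$
so that $J_\ell u=z_\ell$. Let $J$ stack $J_1,\dots,J_{L+1}$.

## Appendix B: Proof of a High-Dimensional Subset-Sum Lemma

**Proof roadmap.** Building weights from random subset sums is an idea of Pensia et al. [15], based on [16]. Vector versions appear in [17] and, by Fourier methods, in [18]. We need a version that is nearly linear in the dimension and allows non-centered rank-one summands. We show that the smoothed law of a subset sum is almost band-limited, so it cannot vanish on half of a cube.

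We use the following inequality [19, Lemma 1]. If $g$ is entire, $g(0)=1$, $|g|\le M_0$ on $\{|t|\le4\}$, and $\mathcal T\subseteq[0,1]$ has positive measure, then
$$
1\le(C_2/|\mathcal T|)^{\log_2M_0}\sup_{\mathcal T}|g|,\tag{2}
$$
where $C_2$ is an absolute constant.

**Lemma 1 (Subset sums).** *Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with $\mathbb E\cos\langle\varphi,X_i\rangle\le1/2$ whenever $|\varphi|\ge1$. Split the indices into two fixed halves, and let $\mu_j$ be the law of the sum over a uniformly random subset of half $j$. Let $R\ge2$, $0<\eta\le1/2$, and*
$$
n\ge C_1\bigl(R+d\log(dR/\eta)\bigr)\log(dR)
$$
*for a large absolute constant $C_1$. With probability at least $1-2e^{-n/32}$, the following holds: if $\int|y|^2d\mu_j\le R^2$ for $j=1,2$, then every $T$ with $|T|\le R$ is within $\eta$ of a subset sum.*

*Proof.* Put $b=n/32$. Let $\chi$ be the uniform density on the centered cube of side $\eta/\sqrt d$, so $\|\chi\|_2^2\le e^b$. Fix $j$ and put $F=\mu_j*\chi$. Let $F_0$ be the part of $F$ with frequencies in the unit ball.

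For $|\varphi|\ge1$, taking the product over half $j$,
$$
\mathbb E|\widehat\mu_j(\varphi)|^2=\prod_i\frac{1+\mathbb E\cos\langle\varphi,X_i\rangle}{2}\le(3/4)^{\lfloor n/2\rfloor}\le e^{-4b}.
$$
By Plancherel's identity and Markov's inequality, $\|F-F_0\|_2\le e^{-b}$ except with probability $e^{-b}$. Assume this bound and the moment bounds for both halves. The rest of the proof is deterministic.

By Fourier inversion, $F_0$ is entire and $|F_0(y)|\le e^{|\operatorname{Im}y|}$. The ball of radius $3R$ has volume at most $v=(6R)^d$ and carries $F$-mass at least $3/4$. Since $\sqrt v\,e^{-b}\le1/4$, it contains a point $y_0$ with $|F_0(y_0)|\ge1/(2v)$.

Let $Q$ be the unit cube centered at $T/2$. We claim that $F>0$ on more than half of $Q$. Otherwise, by Chebyshev's inequality,
$$
\mathcal S=\{y\in Q:|F_0(y)|\le2e^{-b}\}
$$
has volume at least $1/4$.

Put $\gamma=1/(16dR)$. For $t\in[1-\gamma,1]$, the dilate $y_0+(\mathcal S-y_0)/t$ also has volume at least $1/4$. Since $\|y-y_0\|_\infty\le4R$ on $Q$, this dilate lies in the concentric cube $Q'$ of side $1+1/d$. That cube has volume at most $e$. By Fubini's theorem, some $y\in Q'$ satisfies
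$$
\bigl|\{t\in[0,1]:y_0+t(y-y_0)\in\mathcal S\}\bigr|\ge\gamma/12 .
$$

Apply (2) to $g(t)=F_0(y_0+t(y-y_0))/F_0(y_0)$, with $M_0=2v\,e^{16R+4\sqrt d}$. We obtain
$$
1\le(192C_2dR)^{\log_2M_0}\cdot4v\,e^{-b}.
$$
This contradicts the lower bound on $n$ and proves the claim.

The reflection $y\mapsto T-y$ preserves $Q$. Hence some $y\in Q$ has both $(\mu_1*\chi)(y)>0$ and $(\mu_2*\chi)(T-y)>0$. Each of $y$ and $T-y$ is within $\eta/2$ of a subset sum of its own half. ∎

## Appendix C: Proofs for Steering

**Proof roadmap.** We show that every small set of rows of $J$ is well conditioned. Convex duality then lets a prompt move chosen neurons freely while barely moving any other neuron.

**Lemma 2 (Forward propagation).** *Fix a frame and $\ell\le L$, and condition on the earlier layers, with $h_{\ell-1}\ne0$. Fix a subspace of dimension at most $LW$. Except with probability $e^{-q/\Lambda}$, if layer $\ell$ is live, then every $v$ in the subspace satisfies*
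$$
\Lambda^{-1/L}|v|\le|D_\ell A_\ell v|\le|(D_\ell+P_{Z_\ell})A_\ell v|\le\Lambda^{1/L}|v|.
$$

*Proof.* Fix a unit vector $v$.

In the random case, the squares of the two middle terms are sums of independent subexponential variables of scale $O(1/q)$. By the symmetry of each row, their means are $1-n_1/q$ and $1+n_1/q$. Bernstein's inequality and a $1/4$-net for quadratic forms put both within $1\pm1/L$ on the unit sphere of the subspace. The failure probability is $e^{O(LW)-\Omega(q/L^2)}$.

In the perturbed case, the upper bound follows from $\|A_\ell\|\le a$. The entries of $A_\ell v$ are independent, and each has absolute value at most $\rho/(8\sqrt q)$ with probability at most $\rho/8$. Except with probability $e^{-\rho q/24}$, at most $\rho q/4$ entries are this small. Then every set of at least $\rho q/2$ entries has norm at least $\rho^{3/2}/16$. A net of mesh $\rho^{3/2}/(32a)$ extends half of this bound to the whole sphere. ∎

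For $y=(y_1,\dots,y_{L+1})$, put $y_0=0$ and define
$$
\zeta_{L+1}=y_{L+1},\qquad\zeta_\ell=y_\ell+D_\ell A_{\ell+1}^\top\zeta_{\ell+1}.
$$
Thus $\zeta_0=J^\top y$.

**Lemma 3 (Regularity).** *For a fixed frame, the following hold except with probability $e^{-n_0}$.*

*(i) If all layers before $\ell\le L+1$ are live, then $\sqrt q/\Lambda\le|h_{\ell-1}|\le\Lambda\sqrt q$. If also $\ell\le L$, then $|P_{Z_\ell}z_\ell|\le\Lambda^2\sqrt{n_1}$ and $|N_\ell|\le2\tau\Lambda q$.*

*(ii) If all hidden layers are live, then every $y$ with at most $2n_2$ nonzero entries satisfies*
$$
|J^\top y|\ge|y|/\Lambda,\qquad\max_{0\le\ell\le L+1}|\zeta_\ell|\le\Lambda|y|.
$$

*(iii) In the random case, all hidden layers are live and $\|z_{L+1}\|_\infty\le\Lambda^3\sqrt{n_1}$.*

*Proof.* For (i), apply Lemma 2 to the span of $h_{\ell-1}$ in each layer. By the choice of $Z_\ell$, the mean of $P_{Z_\ell}z_\ell$ has norm at most $\beta|h_{\ell-1}|\sqrt{n_1/q}$. Its noise has norm at most $2\nu_\ell\sqrt{n_1}$, except with probability $e^{-n_1/2}$. Each neuron lies in $N_\ell$ with probability at most $\tau\Lambda$, so Chernoff's bound controls $|N_\ell|$.

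Part (iii) follows from Chernoff's bound and the Gaussian tail. In the random case, the same estimates let us assume two further facts:

- $\operatorname{rank}D_\ell=(1\pm\frac1{4L})q/2$ for $1\le\ell\le L$.
- Any $2n_2$ entries of $(z_1,\dots,z_{L+1})$ have joint norm $O(\Lambda\sqrt{n_2\log q})$.

For (ii), condition on all the $z_\ell$. The restrictions of the $G_{\ell+1}$ to $h_\ell^\perp$ remain independent Gaussian matrices. Fix $y$. The recursion gives
$$
\langle z_{\ell+1},\zeta_{\ell+1}\rangle=\sum_{j>\ell}\langle z_j,y_j\rangle .
$$
Let $\Pi_\ell=D_\ell-h_\ell h_\ell^\top/|h_\ell|^2$, which is an orthogonal projection. Given $\zeta_{\ell+1}$, we can write
$$
\zeta_\ell=y'_\ell+\Pi_\ell B_{\ell+1}^\top\zeta_{\ell+1}+\sqrt{2/q}\,|\zeta_{\ell+1}|\,\Pi_\ell g,\qquad
y'_\ell=y_\ell+\frac{h_\ell}{|h_\ell|^2}\sum_{j>\ell}\langle z_j,y_j\rangle,\tag{3}
$$
where $g$ is a standard Gaussian vector.

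In the random case, the second fact and (i) give $|y'-y|\le|y|/2$. Expand the square in (3) and use the first fact. Except with probability $e^{-\Omega(q/L^2)}$,
$$
|\zeta_\ell|^2=(1\pm1/L)\bigl(|y'_\ell|^2+|\zeta_{\ell+1}|^2\bigr)\qquad(1\le\ell\le L).
$$
For $\ell=0$, the factor lies in $[1/2,3]$. Hence $|\zeta_0|=\Theta(|y|)$ and $\max_\ell|\zeta_\ell|=O(|y|)$.

In the perturbed case, recall that shifting a centered Gaussian cannot increase its mass in a centered ball. So (3) gives $|\zeta_\ell|\ge\frac12\sqrt\rho\,|\zeta_{\ell+1}|$, except with probability $e^{-\Omega(\rho q)}$. Since $|y_\ell|\le|\zeta_\ell|+a|\zeta_{\ell+1}|$, we obtain
$$
|y|\le(L+1)(1+a)(2/\sqrt\rho)^{L+1}|\zeta_0|,\qquad\max_\ell|\zeta_\ell|\le(L+1)a^{L+1}|y|.
$$

In both cases, (ii) holds for the fixed $y$ with $\Lambda/4$ in place of $\Lambda$, except with probability $e^{-q/\Lambda}$. Take a $\Lambda^{-2}$-net of the unit sphere on each support of size $2n_2$. These nets have $e^{O(n_2\log q)}$ points in total. A union bound and the linearity of $y\mapsto\zeta_\ell$ prove (ii). ∎

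The next lemma is the dual-certificate argument of compressed sensing [20, 21].

**Lemma 4 (Steering).** *Assume the inequalities of Lemma 3(ii), and let $T$ be a set of at most $n_2$ rows of $J$. For every $r\in\mathbb R^T$, there is $\Delta$ with*
$$
(J\Delta)_T=r,\qquad\|(J\Delta)_{T^c}\|_\infty\le b:=\Lambda^2|r|/\sqrt{n_2}.
$$

*Proof.* Let $y\in\ker J^\top$. Split $T^c$ into blocks $T_1,T_2,\dots$ of size $n_2$, in decreasing order of $|y_i|$. Then
$$
|y_T|\le\Lambda|J^\top y_{T\cup T_1}|\le\Lambda^2\sum_{j\ge2}|y_{T_j}|\le\Lambda^2\|y_{T^c}\|_1/\sqrt{n_2}.
$$
Suppose the compact convex set $\{v:v_T=r,\ \|v_{T^c}\|_\infty\le b\}$ misses the range of $J$. Separation gives $y\in\ker J^\top$ with $\langle y_T,r\rangle>b\|y_{T^c}\|_1$. This contradicts the last display. ∎

Call $(u,\mathcal K)$ an *anchor* if all hidden layers are live, Lemma 3(i)–(ii) hold, and
$$
\max_jz_{L+1,j}-z_{L+1,i}\le\Lambda^4\sqrt{n_1}\qquad\text{for all }i\in\mathcal K .
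$$

**Proposition 2 (Prompts act as hidden biases).** *Let $(u,\mathcal K)$ be an anchor. Choose arbitrary biases $r_\ell$ supported on $Z_\ell$ and $r_{L+1}\in\mathbb R^{\mathcal K}$. Define*
$$
\xi_0=\iota_Ix,\qquad\xi_\ell=D_\ell A_\ell\xi_{\ell-1}+P_{Z_\ell}[A_\ell\xi_{\ell-1}+r_\ell]_+ .\tag{4}
$$
*There are $\theta$ and $c$ such that, for all $x\in[-1,1]^k$, the labels in $\mathcal K$ outscore all others and*
$$
\iota_{\mathcal K}^\top s_{\rm S}(\iota_Ix+\theta)=c\mathbf 1+\iota_{\mathcal K}^\top A_{L+1}\xi_L+r_{L+1}.
$$

*Proof.* Prescribe new values for the following entries of $Ju$:

- $0$ on each $Z_\ell$;
- $\tau$ on the positive entries in $N_\ell\setminus Z_\ell$, and $-\tau$ on its other entries;
- $\max_jz_{L+1,j}+\tau$ on $\mathcal K$.

This concerns at most $L(n_1+2\tau\Lambda q)+K\le n_2$ entries. The required change has squared norm at most
$$
L\Lambda^4n_1+2L\tau^3\Lambda q+K(\Lambda^4\sqrt{n_1}+\tau)^2\le\Lambda^{-40}q .
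$$
Lemma 4 achieves it with some $u^*=u+\Delta$, moving every other entry by at most $2\Lambda^{-15}\le\tau/2$.

Thus $J_\ell u^*$ vanishes on $Z_\ell$. It is at least $\tau/2$ on the support of $D_\ell$, and at most $-\tau/2$ elsewhere. In $J_{L+1}u^*$, the labels of $\mathcal K$ are tied and exceed all others by at least $\tau/2$.

Use Lemma 4 again to find $\Delta'$ such that $J\Delta'$ equals the chosen biases on the reserved neurons and on $\mathcal K$. Set $\theta=tu^*+\Delta'$. We claim that for large $t$, the true pre-activation of layer $\ell$ at $\iota_Ix+\theta$ is
$$
J_\ell\theta+A_\ell\xi_{\ell-1}.
$$

This is clear for $\ell=1$. Suppose it holds for $\ell$. The vectors $\xi_\ell$ are bounded on the cube and do not depend on $t$. So $tJ_\ell u^*$ determines the signs outside $Z_\ell$, while $J_\ell\theta$ equals $r_\ell$ on $Z_\ell$. The post-activation is therefore $D_\ell J_\ell\theta+\xi_\ell$, which proves the claim for $\ell+1$. The case $\ell=L+1$ gives the proposition. ∎

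## Appendix D: Proof of Theorems 1 and 2

**Proof roadmap.** We find an anchor and use two source layers for each target layer. Reserved neurons in the first layer act as on/off gates, as biases do in [3, 6]. Reserved neurons in the second play the role of the target's units. Lemma 1 selects gates that install the target weights and cancel all unwanted signal paths.

### D.1 Finding an anchor

In the random case, use the single frame $u=\mathbf 1$. By Lemma 3, $(u,\mathcal K)$ is an anchor.

In the perturbed case, let the frames form a fixed $1$-net of the sphere of radius $\sqrt q$ in $\mathcal V$. There are at most $q^W$ of them. Assume Lemma 3 for all of them.

If $\mathcal V$ contains a $\rho$-active junction, scale it to this sphere. Choose the first pair $(u,\mathcal K)$ for which $u$ is within distance one of such a junction $\bar u$ with top labels $\mathcal K$. This choice depends only on the source weights.

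Let $d_\ell$ be the distance between $z_\ell$ and the true pre-activation at $\bar u$. Then
$$
d_1\le a,\qquad d_{\ell+1}\le a\bigl(d_\ell+|P_{Z_\ell}z_\ell|\bigr).
$$
If the layers before $\ell$ are live, Lemma 3(i) gives $d_\ell\le\Lambda^3\sqrt{n_1}$. The number of neurons that are active at $\bar u$ but absent from $D_\ell$ is then at most
$$
n_1+|N_\ell|+d_\ell^2/\tau^2\le\rho q/2 .
$$
So all layers are live by induction. The score gap on $\mathcal K$ is at most $2d_{L+1}$, and $(u,\mathcal K)$ is an anchor.

### D.2 Programs

The following definitions are made for every frame. Index the elements of $Z_\ell$ by their positions in increasing order.

For $1\le\ell<L$, *mark* a uniformly random set of $n_0$ positions, independently of everything else. Call the marked neurons $Z'_\ell$. Put $Z'_L=Z_L$ and $Z'_0=I$.

For $t=1,\dots,m+1$, let $\ell_t=L+1-2(m+1-t)\ge2$. A *program* chooses:

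- a set of open gates $O_t\subseteq Z'_{\ell_t-1}$ for each $t$;
- an ordered set of $w$ units $S_t\subseteq Z'_{\ell_t}$ for each $t\le m$.

We put $S_{m+1}=\mathcal K$. Define $H_0=\iota_I$ and, for $1\le\ell<L$,
$$
H_\ell=\begin{cases}(D_\ell+P_{O_t})A_\ell H_{\ell-1},&\ell=\ell_t-1,\\ \bigl[\,D_\ell A_\ell H_{\ell-1},\ \iota_{S_t}\bigr],&\ell=\ell_t,\\ D_\ell A_\ell H_{\ell-1},&\text{otherwise.}\end{cases}
$$
The matrix $H_\ell$ records how the input and the outputs of the chosen units reach layer $\ell$.

There are at most $e^{L(n_0+w\log q)}$ choices for the first $m$ blocks of a program. For each choice, the range of $H_{\ell-1}$ is independent of $A_\ell$. Also, the new columns $\iota_{S_t}$ are orthonormal and orthogonal to the range of $D_{\ell_t}$. Lemma 2 and a union bound give the following, except with probability $e^{-n_0}$ per frame. If all layers are live, then for every program,
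$$
\text{all singular values of every }H_\ell\text{ lie in }[\Lambda^{-1},\Lambda].\tag{5}
$$

For block $t$, write $\ell=\ell_t$ and $H=H_{\ell-2}$. Its effective weight matrix is
$$
E_S(O)=\iota_S^\top A_\ell(D_{\ell-1}+P_O)A_{\ell-1}H=E_S(\emptyset)+\sum_{i\in O}X_i,
$$
where
$$
X_i=(\iota_S^\top A_\ell\mathbf e_i)(\mathbf e_i^\top A_{\ell-1}H).
$$

Let $n=|Z'_{\ell-1}|$ and $\omega=n/(q\Lambda^2)$. Split $Z'_{\ell-1}$ into its first and second halves, and let $O^1,O^2$ be uniformly random subsets of them. Define the *leakage*
$$
\mathcal L(S)=\|E_S(\emptyset)\|_F^2+\mathbb E_{O^1}\|E_S(O^1)\|_F^2+\mathbb E_{O^2}\|E_S(O^2)\|_F^2 .
$$

### D.3 The leakage is small

We show that at the anchor, whatever the earlier blocks are, we can ensure
$$
\mathcal L(S_t)\le\omega^2/4.\tag{6}
$$

**Hidden blocks.** For $t\le m$, we have $\omega\ge\Lambda^{-173}$. Leakage is additive over rows. By (5), its total over all rows is at most $3a^4\Lambda^2(k+mw)$. Let $S_t$ consist of the $w$ marked rows of least leakage. Then
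$$
\mathcal L(S_t)\le3a^4\Lambda^2LW/n_0\le\Lambda^{-427},
$$
which implies (6).

**The output block.** Here $\omega\ge\Lambda^{-53}$, but the rows $\mathcal K$ cannot be chosen. After padding with zero columns,
$$
H_\ell=D_\ell A_\ell H_{\ell-1}+P_{Z'_\ell}H_\ell .
$$
Unrolling this identity gives
$$
E_{\mathcal K}(O)=\sum_{\ell=0}^{L-1}Y_\ell(O)P_{Z'_\ell}H_\ell,
$$
where
$$
Y_{L-1}(O)=\iota_{\mathcal K}^\top A_{L+1}(D_L+P_O)A_L,\qquad Y_{\ell-1}(O)=Y_\ell(O)D_\ell A_\ell .
$$

Row $j$ of $Y_\ell(O)$ is $(A_{\ell+1}^\top\zeta_{\ell+1})^\top$ for the sparse vector with $y_{L+1}=\mathbf e_j$, $y_L=P_OA_{L+1}^\top\mathbf e_j$, and all other parts zero. So Lemma 3(ii) gives $\|Y_\ell(O)\|_F\le\Lambda^2$. By (5),
$$
\|E_{\mathcal K}(O)\|_F^2\le L\Lambda^2\sum_{\ell=0}^{L-1}\|Y_\ell(O)P_{Z'_\ell}\|_F^2 .
$$
The right side does not depend on the earlier blocks.

The anchor and the matrices $Y_\ell(O)$ are independent of the marks and the window. Each coordinate lies in $Z'_\ell$ with probability at most $\max\{n_0/n_1,k/q\}\le2\Lambda^{-120}$. Apply Markov's inequality to the resulting bound on the leakage. With probability at least $1-\delta/2$, all programs satisfy
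$$
\mathcal L(\mathcal K)\le12L^2\Lambda^{-114}/\delta\le\Lambda^{-113}.
$$
This implies (6).

### D.4 Installing the weights

Let $\phi\in\mathcal N$ have weight matrices $U_t$ and biases $b_t$. Put
$$
\mu=1/(Mq^2),\qquad\lambda=\mu^{m+1},\qquad\eta=\lambda\epsilon/q^2 .
$$
Round the entries of $\mu U_t$ toward zero to multiples of $\eta/q$. Pad on the left with zero columns to obtain a matrix $\Omega_t$ of the shape of $E_{S_t}$. Then
$$
\|\Omega_t-[0,\mu U_t]\|_F\le\eta,\qquad\|\Omega_t\|_F\le1/q\le\omega/2 .
$$
There are at most $(3q/\eta)^{LW}$ rounded networks.

For each frame and rounded network, build a program block by block. Choose $S_t$ as in D.3, and let $O_t$ be the first set with
$$
\|E_{S_t}(O_t)-\Omega_t\|_F\le\eta .\tag{7}
$$
Stop if no such set exists. Under this rule, $H_{\ell_t-2}$ depends on no source layer after $\ell_t-2$.

Condition on the layers up to $\ell_t-2$, the marks and the window. Suppose $H=H_{\ell_t-2}$ has least singular value at least $1/\Lambda$. Fix any ordered row set $S$ of the required size. Then the $X_i$ are independent.

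Let $\|\Phi\|_F\ge1$ and $Q=\Phi H^\top$, so $\|Q\|_F\ge1/\Lambda$. Integrate first over column $i$ of $A_{\ell_t}$ and then over row $i$ of $A_{\ell_t-1}$. Whatever their means,
$$
\mathbb E\cos\langle\Phi,q\Lambda X_i\rangle
\le\mathbb E\,e^{-q\Lambda^2|QA_{\ell_t-1}^\top\mathbf e_i|^2}
\le\det(\mathrm{Id}+4\Lambda^2QQ^\top)^{-1/2}\le5^{-1/2}.
$$
So Lemma 1 applies to the vectors $q\Lambda X_i$, with $d\le LW$ and $R=n/\Lambda=q\Lambda\omega$. Its size condition follows from $q\ge\Lambda^{600}W\log(M/\epsilon)$.

Take a union bound over frames, rounded networks, blocks and the at most $q^w$ sets $S$. Include the earlier exceptional events, other than the Markov event of D.3. There are at most $\exp(\Lambda W\log(M/\epsilon))$ events, each of probability at most $2e^{-n_0/32}$. Their total probability is below $\delta/2$.

At the anchor, (6) gives
$$
\mathbb E_{O^j}\Bigl\|\sum_{i\in O^j}X_i\Bigr\|_F^2\le\omega^2,\qquad\|\Omega_t-E_{S_t}(\emptyset)\|_F\le\omega .
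$$
Lemma 1 therefore supplies a set satisfying (7) in every block, for every rounded network.

### D.5 Installing the biases

Choose the biases in (4) layer by layer. Each pre-activation is bounded on the cube. We can thus make every open gate always active, and every unused reserved neuron always inactive.

Write $x_0=x$, and let $x_t$ be the output of the units $S_t$. By induction, $\xi_\ell$ is a constant plus $H_\ell$ applied to the vectors $x_0,x_1,\dots$ computed so far. Choose the biases on $S_t$ so that
$$
x_t=\bigl[E_{S_t}(O_t)(x_0,\dots,x_{t-1})+\mu^tb_t\bigr]_+,
$$
omitting the ReLU when $t=m+1$.

Let $\psi_t$ be $\mu^t$ times the output of layer $t$ of $\phi$. By homogeneity, $\psi_t=[\mu U_t\psi_{t-1}+\mu^tb_t]_+$, again without the last ReLU. We have $\|\mu U_t\|\le1/q$ and $|\psi_t|\le1$ for $t\ge1$.

As long as the earlier errors are at most one, $|(x_0,\dots,x_{t-1})|\le q$. Then (7) gives
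$$
|x_t-\psi_t|\le|x_{t-1}-\psi_{t-1}|+2q\eta .
$$
By induction, $|x_{m+1}-\lambda\phi(x)|\le2Lq\eta\le\lambda\epsilon$. Proposition 2 realizes these biases with a single prompt. This proves both theorems. ∎

## Appendix E: Proofs of the Consequences

**Proof of Corollary 1.** Consider the true forward pass at a fixed input of norm $\sqrt q$. Let $\nu_\ell$ be the conditional standard deviation of the pre-activations in layer $\ell$. Their means have squared norm at most $\beta^2\nu_\ell^2q/2$. So at least half of the means are at least $-\beta\nu_\ell$.

Each such neuron exceeds $\nu_\ell$ with probability at least $e^{-5-\beta^2}$. By Chernoff's bound, at least $\rho q$ do so, except with probability $e^{-\Omega(\rho q)}$. Then $\nu_{\ell+1}\ge\sqrt\rho\,\nu_\ell$. Hence every hidden layer has $\rho q$ pre-activations above $\rho^{L/2}$.

Apply this to a net of mesh $\rho^{L/2}a^{-L}$ on the circle of radius $\sqrt q$ in $\mathcal V$. Pre-activations are $a^L$-Lipschitz. So with probability at least $1-\delta$, every point of the circle has $\rho q$ active neurons in each layer. If $f_{\rm S}$ is non-constant on the circle, continuity gives a point where the top two scores tie. Theorem 2 now applies. ∎

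**Proof of Corollary 3.** Fan and Gu [22] prove the following for fixed $k$ and $\alpha$. Every function in the $\alpha$-Hölder unit ball on $[0,1]^k$ is uniformly within $O(N^{-2\alpha/k})$ of a ReLU network of constant depth and width $O(N)$, with parameters bounded by $N^{O(1)}$.

Take $N^2\asymp n^{k/(2\alpha+k)}$ and $\epsilon=1/(3n)$. Condition 1 holds with $q=\widetilde O(N^2)$. Emulate the network whose two outputs are the approximate posterior and $1/2$.

The resulting classifier differs from the Bayes rule only where the posterior is within $O(N^{-2\alpha/k}+\epsilon)$ of $1/2$. Thus $a_{\rm MR}=O(n^{-\alpha/(2\alpha+k)})$. By (1), the expected estimation error is $O(\sqrt{q\log q/n})$, which has the same order up to logarithms. ∎

**Proof of Proposition 1.** Let $l=\lfloor w/2\rfloor$. For any labels $y_{ij}\in\{0,1\}$ with $i,j\le l$, the function
$$
\sum_{j\le l}\Bigl[\sum_{i\le l}y_{ij}x_i+x_{l+j}-1\Bigr]_+-\frac12
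$$
equals $y_{ij}-1/2$ at $\mathbf e_i+\mathbf e_{l+j}$. With a second output equal to zero, it belongs to $\mathcal N$. Emulation makes $\mathcal F_{\rm MR}$ shatter these $l^2$ points. Now apply (1) with $p=q$. ∎

**Proof of Theorem 3.** The upper bound is (1). For the lower bound, we exchange the roles of data and prompt: each data point carries a program that reads one bit of the prompt. The programs use the tent map [23] for bit extraction, as in [24].

Let $m=\lfloor(L-1)/2\rfloor$, and let $w=2^r$ be the largest power of two not exceeding $q^{\gamma/4}$. Take $k=p$, $M=2w$ and $\epsilon=w^{-m}/8$. Then $W\le2q^{1-\gamma/2}$ and $\log(M/\epsilon)\le\Gamma^2$. Condition 1 holds when $c$ is small, so the source emulates $\mathcal N$. Let $h$ separate the two labels used.

Put $T(t)=1-|2t-1|$ on $[0,1]$. For $i\le r$, the iterate $T^i$ is a linear combination of at most $w$ ReLUs, with coefficients bounded by $2w$. Hence
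$$
\phi_{j,i}(\theta)=\bigl(T^i(\theta_j)-\tfrac12,\ 0\bigr),\qquad j\le p,\quad0\le i<mr,
$$
agrees on $[0,1]^p$ with a member of $\mathcal N$. Let $x_{j,i}\in\mathbb R^q$ be the prompt that Definition 1 provides for this network. We use it as a data point.

As $\theta_j$ ranges over the odd multiples of $2^{-mr-1}$ in $[0,1]$, the numbers $T^i(\theta_j)-1/2$, $0\le i<mr$, take all $2^{mr}$ sign patterns. Each has absolute value at least $w^{-m}/2>2\epsilon$. Therefore $h(f_{\rm S}(x_{j,i}+\iota_I\theta))$ reproduces these signs.

The coordinates of $\theta$ can be chosen independently, so all $pmr=\Omega(\gamma pL\log q)$ points are shattered. ∎
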